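# On Rational Selections of Convex Set-Valued Maps and the Degree of Set Containment Certificates

Claude

*Autonomous unpublished manuscript*

**Abstract** The containment of a convex body in a set described by a convex set-valued map can be certified by a rational selection. We study how large the degree of this selection must be. Let $R(n,d)$ be the infimum of the factors $\rho$ such that, for every origin-symmetric convex body $A\subset\mathbb R^n$, every convex set-valued map with nonempty values on $\rho A$ has a rational selection of degree at most $d$ on $A$. For $n\ge2$ and even $d\ge 2$, we prove that $R(n,d)$ lies between the corresponding factors for the Euclidean balls of dimensions $n$ and $n+1$. In particular, $R(n,d)^2=1+(1+o(1))\,n^2/(d(d+2n))$ as $n,d\to\infty$. Without symmetry, and under a standard regularity assumption on the description of $A$, we give a Farkas-type certificate of degree $2\lceil n/\sqrt\varepsilon\rceil-1$ whenever the container includes $A+\varepsilon(A-A)$. This order is optimal for $\varepsilon\le1$. As an application, we obtain nearly matching bounds on the performance of rational decision rules in homogeneous two-stage robust convex optimization with symmetric uncertainty sets.

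**Keywords** Set containment · Convex set-valued maps · Rational selections · Barycentric coordinates · Robust optimization

**Mathematics Subject Classification** 54C65 · 52A27 · 41A20 · 90C22

## 1 Introduction

A characterization of set containment replaces the statement $A\subseteq B$ by a certificate built from the data of the two sets. Mangasarian [1] and Jeyakumar [2] obtained such extensions of the Farkas lemma for sets given by convex and reverse convex inequalities. Motivated by uncertain data, Sissarat, Wangkeeree and Lee [3] treated the case where the contained set is
$$A=\{x\in\mathbb R^n: G(x)\cap -S\ne\emptyset\},$$
for a cone $S$ and an $S$-convex set-valued map $G$. Their containers, such as $\{x:F(x)\subseteq K\}$, impose a condition on every element of $F(x)$, and scalar multipliers suffice to certify it. This leaves open the convex/convex case, in which the container has the same form as the contained set:
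$$B=\{x\in\mathbb R^n: F(x)\cap -K\ne\emptyset\}.$$
This case covers the comparison of two feasible sets, the containment of projections of convex sets, and feasibility in two-stage robust optimization [4]. It is co-NP-complete already for projections of polyhedra [5].

A natural certificate is now a selection, that is, a rule giving a witness $y(x)$ for each $x\in A$. Affine rules can be very conservative [6]. Polynomial rules were therefore proposed by Bertsimas, Iancu and Parrilo [7], and they underlie the lifted Positivstellensatz of Klep and Nie [8]. Other sum-of-squares certificates appear in [5, 9], and a convergent hierarchy for optimization over general convex bodies appears in [10]. The size of a selection certificate is governed by its degree.

Several results bear on this degree. For a polytope with $M$ facets, Warren's barycentric coordinates [11] give exact rational selections of degree $M-n$; see [12] for their use in optimization. For the Euclidean ball, positive polynomial kernels give an error of order $n^2/d^2$ at degree $d\ge n$ [13, 14], by arguments that use rotational symmetry. For an arbitrary symmetric body, Barvinok [15] used polynomials of degree about $(n/\sqrt\varepsilon)\log(1/\varepsilon)$ to construct a polytope approximating it within $1+\varepsilon$. To our knowledge, the degree needed for selections on a general convex body had not been determined.

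We show that no symmetric body is worse than the Euclidean ball of one dimension more. Let $\tau(m,k)$ be the reciprocal of the largest zero of the Gegenbauer polynomial of degree $k+1$ associated with the unit sphere of $\mathbb R^m$. For the factor $R(n,d)$ defined in the abstract, Theorem 2 states that
$$\tau(n,k)\ \le\ R(n,2k)\ \le\ \tau(n+1,k)\qquad(n\ge2,\ k\ge1).$$
The upper bound needs no continuity, closedness or boundedness of the map, and it does not depend on the dimension of the image space. One denominator serves all maps. With twice the degree, it extends to bodies without symmetry, provided that $A$ is enlarged by a multiple of $A-A$.

The proof multiplies a combination of reproducing kernels of even orders by a combination of kernels of odd orders. The product has exactly the right barycenter, and its average cost depends only on the dimensions of spaces of polynomials. The passage from such an average to a pointwise bound follows an idea from optimal design [16]. A second construction gives explicit certificates in terms of the multipliers of $G$. It integrates over supporting hyperplanes, in the spirit of [17]. Both constructions use a denominator, and we do not claim the same upper bounds for polynomial selections.

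Section 2 fixes notation and collects estimates for zeros of orthogonal polynomials. Section 3 proves the selection theorem and the lower bound. Section 4 derives certificates of set containment, and Sect. 5 treats decision rules. Section 6 concludes.

## 2 Notations and Preliminaries

Throughout, $n\ge2$ and $k\ge1$ are integers. We write $\mathbb B$ for the Euclidean unit ball of $\mathbb R^n$ and $\mathcal P_d$ for the space of real polynomials on $\mathbb R^n$ of degree at most $d$.

### 2.1 Sets and Polynomials

A *convex body* is a compact convex set $A$ with nonempty interior. It is *symmetric* if $A=-A$. Its support function is $\sigma_A$, and we put
$$\sigma_\pm(u):=\tfrac12\big(\sigma_A(u)\pm\sigma_A(-u)\big),\qquad A[\rho]:=A+\tfrac{\rho-1}{2}(A-A)\quad(\rho\ge1).$$
The support function of $A[\rho]$ is $\sigma_-+\rho\sigma_+$. Hence $A[\rho][\rho']=A[\rho\rho']$, and $A[\rho]=\rho A$ when $A$ is symmetric.

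We will replace integrals by finite sums using a standard fact: the mean of a bounded measurable map with values in a finite-dimensional space lies in the convex hull of its range.

We refer to [18] for the following facts on orthogonal polynomials. For $m\ge2$, let $\nu_m$ be the distribution of one coordinate of a uniform point on the unit sphere of $\mathbb R^m$. Its orthogonal polynomial of degree $k+1$ is proportional to
$$t^{k+1}\,{}_2F_1\!\left(-\tfrac{k+1}2,-\tfrac k2;\tfrac{m-1}2;-v\right),\qquad v=t^{-2}-1. \tag{1}$$
Let $\tau(m,k)>1$ be the reciprocal of its largest zero. For $m\ge3$, the number $1/\tau(m,k)$ is the largest eigenvalue of the symmetric tridiagonal matrix with zero diagonal and positive off-diagonal entries $J_0,\dots,J_{k-1}$, where
$$J_j^2=\frac{(j+1)(j+m-2)}{(2j+m)(2j+m-2)}. \tag{2}$$
The orthogonal polynomial of degree $k$ for the weight $(1-s)^{n-2}$ on $[0,1]$ is proportional to
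$$s^k\,{}_2F_1(-k,-k;n-1;-v),\qquad v=s^{-1}-1. \tag{3}$$
We write its largest zero as $1/(1+\varepsilon(n,k))$.

**Lemma 1** *The following statements hold.*

*(i)* $\displaystyle \tau(n,k)^2-1\ge\frac{n^2}{34\,k(k+n)}$ *and* $\displaystyle\tau(n+1,k)^2-1\le\frac{2n^2}{k(k+n)}$.

*(ii)* $\displaystyle \tau(m,k)^2-1=(1+o(1))\frac{m^2}{4k(k+m)}$ *as* $\min\{m,k\}\to\infty$.

*(iii)* $0<\varepsilon(n,k)<n^2/k^2$.

*Proof* Suppose that a polynomial $1-e_1v+e_2v^2-\cdots$ has only positive zeros $v_i$, the smallest being $v_*$. Since $\sum v_i^{-1}=e_1$ and $\sum v_i^{-2}=e_1^2-2e_2$, we have the classical Euler–Rayleigh bounds
$$e_1-2e_2/e_1\le 1/v_*\le e_1 .$$
For the hypergeometric factor in (3), they give
$$\frac1{\varepsilon(n,k)}\ge\frac{k^2}{n-1}-\frac{(k-1)^2}{n}>\frac{k^2}{n^2},$$
which proves (iii). For the factor in (1), they give
$$\frac{k(k+1)}{2(m-1)}-\frac{(k-1)(k-2)}{2(m+1)}\le\frac1{\tau(m,k)^2-1}\le\frac{k(k+1)}{2(m-1)}. \tag{4}$$
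When $m=n+1$, the left side equals $(k(k+1)+(2k-1)n)/(n(n+2))$. This proves the second inequality in (i). The right side of (4) proves the first inequality for $n\le4$.

Now let $m\ge5$. By (2),
$$u_j:=\frac1{4J_j^2}-1=\frac{(m-2)(m-4)}{4(j+1)(j+m-2)},$$
so $J_j$ increases with $j$. The largest eigenvalue is therefore at most $2J_{k-1}$. Comparison with the trailing principal block of order $l+1$, where $1\le l\le k$, shows that it is at least $2J_{k-l}\cos(\pi/(l+2))$. Thus
$$u_{k-1}\le\tau(m,k)^2-1\le u_{k-l}+(1+u_{k-l})\tan^2\frac{\pi}{l+2}.$$
The left inequality completes (i) and gives the lower bound in (ii).

For the upper bound, put $u:=m^2/(4k(k+m))$ and $l:=\lceil\delta k\rceil$, with $0<\delta<1$ fixed. Then $u_{k-l}\le(1+o(1))(1-\delta)^{-2}u$. The last term is $O((1+u)/k^2)$, which is $o(u)$ because $1/(k^2u)=4/m^2+4/(km)$. Letting $\delta\to0$ proves (ii). □

We also recall a form of the Markov–Lukács theorem.

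**Lemma 2** [18, Sect. 1.21] *A polynomial of degree at most $2k-1$ that is nonnegative on $[-1,1]$ is a finite sum of terms $(1\pm t)\,p(t)^2$ with $\deg p\le k-1$.*

### 2.2 Set-Valued Maps

A map $F:\mathbb R^n\rightrightarrows\mathbb R^p$ is *convex* if its graph is convex. Given a convex cone $K\subseteq\mathbb R^p$ containing $0$, the map is *$K$-convex* if $x\mapsto F(x)+K$ is convex. Its domain is $\operatorname{dom}F:=\{x:F(x)\neq\emptyset\}$.

A *rational map of degree $d$ on $A$* is a quotient $N/W$, where $N\in\mathcal P_d^{\,p}$, $W\in\mathcal P_d$ and $W>0$ on $A$. It is a *selection* of $F$ on $A$ if $N(x)/W(x)\in F(x)$ for all $x\in A$.

**Definition 1** A *barycentric system of degree $d$* for a convex body $A$ consists of finitely many *nodes* $z_i\in\mathbb R^n$ and *weights* $w_i\in\mathcal P_d$ such that
$$\sum_i w_i(x)(x-z_i)=0\quad\text{for all }x\in\mathbb R^n, \tag{5}$$
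each $w_i$ is nonnegative on $A$, and $W:=\sum_i w_i$ is positive on $A$. We speak of a *weak* system if the last condition is replaced by $W\not\equiv0$.

**Lemma 3** *Let $F$ be $K$-convex, and let $(z_i,w_i)$ be a barycentric system for $A$ with nodes in $\operatorname{dom}F$. For any choice of $v_i\in F(z_i)$,*
$$\frac{\sum_i w_i(x)v_i}{W(x)}\in F(x)+K\quad\text{for all }x\in A .$$

*Proof* By (5), the pair consisting of $x$ and this quotient is a convex combination of the points $(z_i,v_i)$. These points lie in the graph of $F+K$. □

Conversely, for a finite set $Z=\{z_i\}$, consider the polyhedral convex map
$$F_Z(x):=\Big\{\lambda\ge0:\ \sum_i\lambda_i=1,\ \sum_i\lambda_iz_i=x\Big\}, \tag{6}$$
whose domain is $\operatorname{conv}Z$. The numerators of a rational selection of $F_Z$ on $A$ form a barycentric system with nodes $Z$.

## 3 Rational Selections of Convex Set-Valued Maps

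Fix a convex body $A\subset\mathbb R^n$ and put $\tau:=\tau(n+1,k)$. We first allow weights of both signs. Let $\mathcal D$ be the convex cone of all pairs of polynomials
$$W=\sum_i\theta_is_i^2,\qquad M=\sum_is_i^2 \qquad(s_i\in\mathcal P_k,\ \theta_i\in\{-1,1\}),$$
given by finite sums, for which there are points $y_i\in A$ with
$$\sum_i\theta_i\,s_i(x)^2\,y_i=W(x)\,x\quad\text{for all }x\in\mathbb R^n. \tag{7}$$
We look for a pair in which the total variation $M$ is at most $\tau$ times the total mass $W$. The first step is to achieve this on average.

**Proposition 1** *Let $\mu$ be a finitely supported positive measure on $A$ such that $\int fg\,d\mu$ is an inner product on $\mathcal P_k$. Then there is $(W,M)\in\mathcal D$ with $M\not\equiv0$ and $\int M\,d\mu=\tau\int W\,d\mu$.*

*Proof* Put $\mathcal P_{-1}:=\{0\}$. For $0\le j\le k$, let $\Pi_j(x,y):=\sum_e e(x)e(y)$, where $e$ runs over an orthonormal basis of the orthogonal complement of $\mathcal P_{j-1}$ in $\mathcal P_j$. Then
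$$\int\Pi_i(x,y)\Pi_j(x,y)\,d\mu(y)=\delta_{ij}\Pi_j(x,x),\qquad \int\Pi_j(x,x)\,d\mu(x)=h_j:=\binom{n+j-1}{j}. \tag{8}$$
The kernel $\Lambda_j:=\Pi_0+\dots+\Pi_j$ reproduces $\mathcal P_j$. If $i<j$, every coordinate of $y\mapsto(x-y)\Lambda_i(x,y)$ belongs to $\mathcal P_j$ and vanishes at $y=x$. Hence
$$\int(x-y)\Lambda_i(x,y)\Lambda_j(x,y)\,d\mu(y)=0\qquad(i\ne j). \tag{9}$$

Let $f_0,\dots,f_k$ be real numbers, put $f_{k+1}=f_{k+2}=0$, and define
$$E:=\sum_{j\le k,\ j\text{ even}}(f_j-f_{j+2})\Lambda_j,\qquad O:=\sum_{j\le k,\ j\text{ odd}}(f_j-f_{j+2})\Lambda_j .$$
No index occurs in both sums, so (9) gives
$$\int(x-y)E(x,y)O(x,y)\,d\mu(y)=0.$$
Set
$$W(x):=\int EO\,d\mu(y),\qquad M(x):=\int\frac{E^2+O^2}{2}\,d\mu(y).$$
The two integrands are the difference and the sum of the squares of $(E+O)/2$ and $(E-O)/2$. For fixed $y$, these two polynomials belong to $\mathcal P_k$. Thus $(W,M)\in\mathcal D$.

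By telescoping, the coefficients of $\Pi_j$ in $E$ and $O$ are $f_j$ and $f_{j+1}$, in one order or the other. With $h_{-1}:=0$, relation (8) gives
$$\int W\,d\mu=\sum_{j=0}^{k-1}h_jf_jf_{j+1},\qquad \int M\,d\mu=\frac12\sum_{j=0}^k(h_{j-1}+h_j)f_j^2 .$$
Substitute $g_j:=\sqrt{h_{j-1}+h_j}\,f_j$. The ratio of the first integral to the second becomes $2\sum_jJ_jg_jg_{j+1}/\sum_j g_j^2$, where
$$J_j^2=\frac{h_j^2}{(h_{j-1}+h_j)(h_j+h_{j+1})}=\frac{(j+1)(j+n-1)}{(2j+n+1)(2j+n-1)} .$$
These are the numbers (2) for $m=n+1$. Taking for $g$ an eigenvector for the largest eigenvalue makes the ratio equal to $1/\tau$. □

**Proposition 2** *There is $(W,M)\in\mathcal D$ with $M\not\equiv0$ and $M\le\tau W$ on $A$.*

*Proof* The set of triples $(\theta s^2,s^2,\theta s^2y)$ with $\theta=\pm1$, $y\in A$, $s\in\mathcal P_k$ and $\int_As^2dx=1$ is compact, and so is its convex hull. Condition (7) is a linear equation on this hull. Therefore
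$$\mathcal D_1:=\Big\{(W,M)\in\mathcal D:\int_AM\,dx=1\Big\}$$
is compact and convex. It is nonempty by Proposition 1.

Suppose the assertion fails. Then $\{\tau W-M:(W,M)\in\mathcal D_1\}$ does not meet the closed convex cone of polynomials in $\mathcal P_{2k}$ that are nonnegative on $A$. Some linear functional is therefore nonnegative on this cone and negative on the former set.

The dual of the cone is generated by the evaluations at points of $A$. No closure is needed, since these evaluations form a compact set and all take the value $1$ on the constant polynomial $1$. We obtain a finitely supported positive measure $\mu$ on $A$ with
$$\int(\tau W-M)\,d\mu<0\quad\text{for all }(W,M)\in\mathcal D_1 .$$
As $A$ has interior points, it contains a finite set on which no nonzero element of $\mathcal P_k$ vanishes identically. Add small masses to $\mu$ at these points. By compactness of $\mathcal D_1$, the inequalities persist, and this contradicts Proposition 1. □

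We can now prove the selection theorem.

**Theorem 1** *Let $A\subset\mathbb R^n$ be a convex body and let $\rho>\tau(n+1,k)$. Put $d:=2k$ if $A$ is symmetric and $d:=4k$ otherwise. Then $A$ has a barycentric system of degree $d$ with nodes in $A[\rho]$.*

*Consequently, for every $p$ and every $K$-convex map $F:\mathbb R^n\rightrightarrows\mathbb R^p$ with $A[\rho]\subseteq\operatorname{dom}F$, the map $F+K$ has a rational selection of degree $d$ on $A$. Its denominator can be chosen independently of $p$, $K$ and $F$.*

*Proof* We first construct a weak system with nodes in $A[\tau]$. Take $W,M,s_i,\theta_i,y_i$ from Proposition 2, and note that $W\not\equiv0$.

If $A$ is symmetric, place the weight $s_i^2/\tau$ at $\tau\theta_iy_i$ and the weight $W-M/\tau$ at $0$. These weights are nonnegative on $A$ and sum to $W$, so (7) gives (5).

In general, put $\varepsilon:=(\tau-1)/2$ and $r:=(\tau W-M)/2$, and fix a point $\bar y\in A$. Let $(\alpha_i,y_i^+)$ list the pairs $(s_i^2,y_i)$ with $\theta_i=1$, together with $(r,\bar y)$. Let $(\beta_j,y_j^-)$ list those with $\theta_i=-1$, again together with $(r,\bar y)$. Then
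$$\sum_i\alpha_i=(1+\varepsilon)W,\qquad\sum_j\beta_j=\varepsilon W,\qquad \sum_i\alpha_iy_i^+-\sum_j\beta_jy_j^-=Wx .$$
Place the weight $\alpha_i\beta_j$ at $z_{ij}:=(1+\varepsilon)y_i^+-\varepsilon y_j^-\in A[\tau]$. We get
$$\sum_{i,j}\alpha_i\beta_j=\varepsilon(1+\varepsilon)W^2,\qquad \sum_{i,j}\alpha_i\beta_jz_{ij}=\varepsilon(1+\varepsilon)W^2x,$$
so this is a weak system of degree $4k$.

It remains to make the denominator positive. Choose $\eta>0$ with $\tau(1+\eta)+\eta\le\rho$. Let $(z_i,w_i)$ be a weak system of degree $d$ for $A[1+\eta]$ with nodes in $A[\tau(1+\eta)]$, and let $W$ now denote the sum of its weights. The set $U:=\frac\eta2(A-A)$ is a neighborhood of $0$. For each $a\in U$, the nodes $z_i-a$ and the weights $w_i(\cdot+a)$ form a weak system for $A$ with nodes in $A[\rho]$.

Since $W\not\equiv0$, each $x\in A$ satisfies $W(x+a)>0$ for some $a\in U$. By compactness, finitely many points $a$ suffice. The union of the corresponding weak systems is a barycentric system. The assertion about $F$ follows from Lemma 3. □

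For the ball, the threshold can be computed exactly. The sufficiency part below uses a classical kernel; see [13, 14].

**Proposition 3** *The ball $\mathbb B$ has a barycentric system of degree $2k$ with nodes in $\rho\mathbb B$ if and only if $\rho\ge\tau(n,k)$.*

*Proof* Put $\xi:=1/\tau(n,k)$, and let $\omega$ be the uniform probability measure on the unit sphere.

Let $w\in\mathcal P_{2k}$ be nonnegative on the sphere, and let $e$ be a unit vector. Averaging $w$ over the orthogonal maps that fix $e$ gives, on the sphere, a polynomial in $t=\langle e,x\rangle$. It has degree at most $2k$ and is nonnegative on $[-1,1]$. Gaussian quadrature for $\nu_n$ with $k+1$ nodes has positive weights and is exact in degree $2k+1$. Hence
$$\int\langle e,x\rangle\, w\,d\omega\le\xi\int w\,d\omega .$$
Given a system with nodes in $\rho\mathbb B$, take the inner product of (5) with $x$ and integrate over the sphere. This yields
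$$0<\int W\,d\omega=\sum_i\int\langle z_i,x\rangle\, w_i\,d\omega\le\rho\,\xi\int W\,d\omega,$$
so $\rho\ge\tau(n,k)$.

Conversely, let $P$ be the polynomial (1) for $m=n$. Let $q$ be the multiple of $(P(t)/(t-\xi))^2$ with $\int q\,d\nu_n=1$. Orthogonality gives $\int tq\,d\nu_n=\xi$. For a unit vector $y$, let $w(\cdot,y)\in\mathcal P_{2k}$ be the harmonic polynomial that equals $q(\langle\cdot,y\rangle)$ on the sphere. It is nonnegative on $\mathbb B$ by the maximum principle. The identities
$$\int w(x,y)\,d\omega(y)=1,\qquad\int w(x,y)\,\frac y\xi\,d\omega(y)=x$$
hold on the sphere by rotational symmetry, and hence everywhere because both sides are harmonic polynomials. Replacing the integrals by one finite convex combination gives the required system. □

Recall that $R(n,d)$ is the infimum of the numbers $\rho\ge1$ such that, for every symmetric convex body $A\subset\mathbb R^n$, every convex map $F$ with $\rho A\subseteq\operatorname{dom}F$ has a rational selection of degree $d$ on $A$.

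**Theorem 2** *For all $n\ge2$ and $k\ge1$,*
$$\tau(n,k)\le R(n,2k)\le\tau(n+1,k).$$
*The lower bound holds already for $A=\mathbb B$ and maps whose graphs are polytopes. Moreover, the ratio of $R(n,d)^2-1$ to*
$$\frac{n^2}{d(d+2n)}$$
*lies between two positive absolute constants for all $n,d\ge2$, and it tends to $1$ as $\min\{n,d\}\to\infty$.*

*Proof* The upper bound is Theorem 1 with $K=\{0\}$. If $1\le\rho<\rho'<\tau(n,k)$, choose a finite set $Z\subset\rho'\mathbb B$ with $\rho\mathbb B\subseteq\operatorname{conv}Z$. By Proposition 3, the map $F_Z$ in (6) has no rational selection of degree $2k$ on $\mathbb B$. This proves the lower bound.

The last assertions follow from Lemma 1, the identity $4k(k+n)=d(d+2n)$ for $d=2k$, and the monotonicity of $R(n,d)$ in $d$. □

**Remark** If all convex bodies are admitted and $\rho A$ is replaced by $A[\rho]$, Theorem 1 shows that the order $n^2/(d(d+2n))$ remains correct for $d\ge4$. We do not obtain the asymptotic constant in this setting.

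Theorem 2 can be viewed as an extension of John's theorem to higher degrees, as the following example shows.

**Example 1** Let $A$ be symmetric, and choose coordinates in which $\mathbb B$ is the ellipsoid of least volume containing $A$. By John's theorem [19], there are unit vectors $u_i\in A$ and numbers $c_i>0$ with
$$\sum_i c_iu_i=0,\qquad\sum_i c_iu_iu_i^T=I,\qquad\sum_i c_i=n.$$
Place the weight $c_i(1+\sqrt n\langle u_i,x\rangle)^2/(2n)$ at $\sqrt n\,u_i$ and the weight $(1-\|x\|^2)/2$ at $0$. This is a barycentric system with $W=1$. Hence $R(n,2)=\sqrt n=\tau(n,1)$, so the lower bound in Theorem 2 is exact for $k=1$.

## 4 Dual Characterizations of Set Containments

The proof of Theorem 1 gives no algebraic certificate that the weights are nonnegative on $A$. We now construct weights whose nonnegativity follows directly from the constraints defining $A$.

**Proposition 4** *Every convex body $A\subset\mathbb R^n$ has a barycentric system of degree $2k-1$, with nodes in $A[1+2\varepsilon(n,k)]$, in which each weight $w_i$ and the polynomial $W-1$ are finite sums of terms*
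$$s(x)^2\big(\sigma_A(u)-\langle u,x\rangle\big),\qquad s\in\mathcal P_{k-1},\quad\|u\|=1. \tag{10}$$

*Proof* Put $\rho:=1+2\varepsilon(n,k)$. The substitution $t=(1+\rho)s-1$ turns (3) into an orthogonal polynomial $P$ of degree $k$ for the weight $(\rho-t)^{n-2}$ on $[-1,\rho]$, with largest zero $1$. Thus $r(t):=P(t)^2/(1-t)$ is a polynomial of degree $2k-1$. It is nonnegative on $[-1,1]$, it satisfies $r(-1)>0$, and orthogonality gives
$$\int_{-1}^\rho(\rho-t)^{n-2}r(t)\,dt=0 .$$
It follows that
$$q(t):=(\rho-t)^{1-n}\int_{-1}^t(\rho-s)^{n-2}r(s)\,ds$$
is a polynomial of degree $2k-1$, because the integral vanishes to order at least $n-1$ at $t=\rho$. Differentiation gives
$$(\rho-t)q'=r+(n-1)q .$$
We have $q(-1)=0$ and $q>0$ on $]-1,1]$, so $q'>0$ on $[-1,1]$. The polynomials
$$a_-:=\frac{r}{2\rho},\qquad a_+:=\frac{(\rho+t)q'+(n-1)q}{2\rho}$$
are therefore nonnegative on $[-1,1]$. They satisfy
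$$a_++a_-=q',\qquad\rho(a_+-a_-)=(n-1)q+tq'. \tag{11}$$

For $u\ne0$, put
$$t(x,u):=\frac{\langle u,x\rangle-\sigma_-(u)}{\sigma_+(u)},\qquad\text{so that}\qquad 1\mp t(x,u)=\frac{\sigma_A(\pm u)-\langle\pm u,x\rangle}{\sigma_+(u)}. \tag{12}$$
For fixed $x$, the function $\Phi_x(u):=\sigma_+(u)^{1-n}q(t(x,u))$ is locally Lipschitz on $\mathbb R^n\setminus\{0\}$ and positively homogeneous of degree $1-n$. Apply the divergence theorem on the shell $1\le\|u\|\le2$. The two boundary terms cancel, and $\nabla\Phi_x$ is homogeneous of degree $-n$. Hence
$$\int\nabla\Phi_x(u)\,d\omega(u)=0, \tag{13}$$
where $\omega$ is again the uniform measure on the unit sphere.

For almost every unit vector $u$, the function $\sigma_A$ is differentiable at $u$ and $-u$. At such $u$, put $y_\pm:=(\nabla\sigma_A)(\pm u)\in A$ and
$$z_\pm(u):=\nabla\sigma_-(u)\pm\rho\nabla\sigma_+(u)=y_\pm+\tfrac{\rho-1}2(y_\pm-y_\mp)\in A[\rho].$$
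Writing $t=t(x,u)$ and using (11), we obtain
$$\begin{aligned}\sigma_+^n\,\nabla\Phi_x&=q'(t)(x-\nabla\sigma_-)-\big((n-1)q(t)+tq'(t)\big)\nabla\sigma_+\\&=a_+(t)(x-z_+)+a_-(t)(x-z_-).\end{aligned}$$
Thus (13) is the mean of a bounded map with values in $\mathcal P_{2k}^{\,n}$. Replacing it by a finite convex combination gives unit vectors $u_l$ and numbers $c_l>0$ with
$$\sum_l\sum_\pm c_l\,a_\pm(t(x,u_l))\,\big(x-z_\pm(u_l)\big)=0\quad\text{for all }x .$$
This is (5), with $W=\sum_lc_l\,q'(t(x,u_l))$.

Let $\gamma>0$ be the minimum of $q'$ on $[-1,1]$, and rescale so that $\gamma\sum_lc_l=1$. Then $W-1=\sum_lc_l\,(q'-\gamma)(t(x,u_l))$. Lemma 2, applied to $a_+$, $a_-$ and $q'-\gamma$, together with (12), gives the form (10). □

Let $G:\mathbb R^n\rightrightarrows\mathbb R^m$, and let $S\subseteq\mathbb R^m$ be a closed convex cone with dual cone $S^+$. Let $F$ be $K$-convex, and consider
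$$A:=\{x:G(x)\cap-S\ne\emptyset\},\qquad B:=\{x:F(x)\cap-K\ne\emptyset\}.$$
The set $B=\{x:0\in F(x)+K\}$ is convex. The characteristic cone of [3] is the convex cone
$$C(G,S):=\big\{(u,\alpha):\ \exists\mu\in S^+\text{ such that }\langle u,x\rangle-\alpha\le\langle\mu,z\rangle\text{ whenever }z\in G(x)\big\}.$$
We use the following assumption.

**(H)** $A$ is a convex body and $\operatorname{cl}C(G,S)=\operatorname{epi}\sigma_A$.

By [3, Proposition 2], this equality holds when $G$ is $S$-convex and compact-valued and the functions $x\mapsto\inf\langle\mu,G(x)\rangle$, $\mu\in S^+$, are lower semicontinuous. By Lagrange duality, it also holds when $G$ is $S$-convex and some value of $G$ meets $-\operatorname{int}S$. We do not require $C(G,S)$ to be closed.

Let $\mathcal M_k$ be the set of finite sums of terms
$$s(x)^2(\alpha-\langle u,x\rangle),\qquad s\in\mathcal P_{k-1},\quad(u,\alpha)\in C(G,S).$$
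Its elements have degree at most $2k-1$ and are nonnegative on $A$. A *certificate of order $k$* consists of finitely many nodes $z_i\in B$ and polynomials $w_i\in\mathcal M_k$ such that
$$\sum_iw_i(x)(x-z_i)\equiv0,\qquad\sum_iw_i-1\in\mathcal M_k .$$

**Theorem 3** *Let $F$ be $K$-convex and assume (H).*

*(i) If a certificate of some order exists, then $A\subseteq B$.*

*(ii) If $\varepsilon>0$ and $A+\varepsilon(A-A)\subseteq B$, then there is a certificate of order $\lceil n/\sqrt\varepsilon\,\rceil$ with nodes in $A+\varepsilon(A-A)$.*

*(iii) There is an absolute constant $c>0$ such that, for all $n\ge2$ and $0<\varepsilon\le1$, some instance satisfying the hypotheses of (ii) has no certificate of order less than $cn/\sqrt\varepsilon$.*

*Proof* (i) A certificate is a barycentric system for $A$. Hence $A\subseteq\operatorname{conv}\{z_i\}\subseteq B$.

(ii) Let $k:=\lceil n/\sqrt\varepsilon\rceil$. By Lemma 1(iii), there is $\eta>0$ with $(1+\eta)(1+2\varepsilon(n,k))\le1+2\varepsilon$. Apply Proposition 4 to $A':=A[1+\eta]$. The nodes lie in $A[1+2\varepsilon]=A+\varepsilon(A-A)$.

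For each unit vector $u$, we have $\sigma_{A'}(u)>\sigma_A(u)$, so $(u,\sigma_{A'}(u))$ is an interior point of $\operatorname{epi}\sigma_A$. A convex set in finite dimensions has the same interior as its closure. By (H), this point therefore lies in $C(G,S)$. Thus the terms (10) for $A'$ belong to $\mathcal M_k$.

(iii) Take $G(x):=\{\|x\|-1\}$ and $S:=\mathbb R_+$, so that $A=\mathbb B$. Choose $c>0$ with $34(c^2+c)<1/8$. If $k<cn/\sqrt\varepsilon$, then $k(k+n)\le(c^2+c)n^2/\varepsilon$, and Lemma 1(i) gives
$$\tau(n,k)^2>1+8\varepsilon\ge(1+2\varepsilon)^2 .$$
Choose $\rho>1+2\varepsilon$ below the finitely many such numbers $\tau(n,k)$, and a finite set $Z\subset\rho\mathbb B$ with $(1+2\varepsilon)\mathbb B\subseteq\operatorname{conv}Z$. For $F(x):=x-\operatorname{conv}Z$ and $K:=\{0\}$, we have $B=\operatorname{conv}Z$. Proposition 3 excludes a certificate of any such order. □

**Corollary 1** *Let $F$ be $K$-convex and assume (H). Then the following statements are equivalent:*

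*(i) $A\subseteq\operatorname{int}B$;*

*(ii) There is a certificate of some order with nodes in $\operatorname{int}B$.*

*Proof* [(i)⇒(ii)] By compactness, $A+\varepsilon(A-A)\subseteq\operatorname{int}B$ for some $\varepsilon>0$. Apply Theorem 3(ii).

[(ii)⇒(i)] We have $A\subseteq\operatorname{conv}\{z_i\}$, and $\operatorname{int}B$ is convex. □

For projections of spectrahedra, the nodes can be eliminated from the certificate. Let $P(x,v)$ and $Q(x,y)$ be symmetric matrices that depend affinely on their arguments. Let $\mathcal Q_k$ consist of the finite sums of matrices $T^TT$ and $T^TP(x,v)T$, of any fixed order, where the entries of $T=T(x)$ lie in $\mathcal P_{k-1}$.

**Corollary 2** *Suppose that $A=\{x:\exists v,\ P(x,v)\succeq0\}$ is a convex body and that $P$ is positive definite at some point. Let $B=\{x:\exists y,\ Q(x,y)\succeq0\}$. If $A+\varepsilon(A-A)\subseteq B$ and $k\ge n/\sqrt\varepsilon$, then there are a polynomial $W$ and a polynomial vector $N$, of degree at most $2k-1$, such that*
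$$W-1\in\mathcal Q_k,\qquad W(x)\,Q\big(x,N(x)/W(x)\big)\in\mathcal Q_k. \tag{14}$$
*Conversely, (14) implies $A\subseteq B$.*

*Proof* Take the system of Proposition 4. Its nodes lie in $B$ by Lemma 1(iii). Choose $y_i$ with $Q(z_i,y_i)\succeq0$, and put $N:=\sum_iw_iy_i$. Since $Q$ is affine,
$$W\,Q(x,N/W)=\sum_iw_i\,Q(z_i,y_i).$$
By semidefinite duality, each affine factor in (10) equals $\beta+\sum_je_j^TP(x,v)e_j$ for some $\beta\ge0$ and some vectors $e_j$. Each $Q(z_i,y_i)$ is a sum of matrices $gg^T$. Finally, $s^2(e^TPe)\,gg^T=T^TPT$ for $T:=s\,eg^T$. This proves (14).

Conversely, evaluating (14) at a point with $P(x,v)\succeq0$ gives $W(x)\ge1$ and $x\in B$. □

**Remark** Condition (14) is a semidefinite feasibility problem in the coefficients of $W$ and $N$. For $W=1$, it is a lifted certificate in the sense of Klep and Nie [8]. The degree in Corollary 2 does not depend on the orders or entries of $P$ and $Q$, or on the numbers of auxiliary variables. For $\varepsilon\le1$, the order $n/\sqrt\varepsilon$ cannot be improved, with or without a denominator. To see this, take $A=\mathbb B$ and let a diagonal matrix $Q$ describe the graph of $F_Z$, with $Z$ as in the proof of Theorem 3(iii).

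The sharp constant of Sect. 3 also bounds the number of points at which an approximate containment has to be tested. We use the sparsification theorem of [20]: for finitely many $g_i\in\mathbb R^D$ and $0<\delta<1$, there are $c_i\ge0$, only $O(D/\delta^2)$ of them nonzero, such that
$$(1-\delta)\sum_i g_ig_i^T\preceq\sum_i c_ig_ig_i^T\preceq(1+\delta)\sum_i g_ig_i^T .$$

**Corollary 3** *Fix $\rho>1$. Every symmetric convex body $A\subset\mathbb R^n$ contains a set $Z$ with $A\subseteq\rho\operatorname{conv}Z$ and*
$$|Z|\le\big(\tfrac e2+o(1)\big)^n\,(1-\rho^{-2})^{-n/2}\qquad(n\to\infty).$$
*In particular, for convex $B$, the inclusion $Z\subseteq B$ implies $\rho^{-1}A\subseteq B$.*

*Proof* Fix $\alpha$ with $1+2\alpha>(1-\rho^{-2})^{-1/2}$, and let $k:=\lceil\alpha n\rceil$. By Lemma 1(ii), $\tau=\tau(n+1,k)$ tends to a limit smaller than $\rho$. We may therefore fix $\delta\in\,]0,1[$ with $(1/\tau-\delta)/(1+\delta)\ge1/\rho$ for all large $n$.

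Take the data of Proposition 2 and put $z_i:=\theta_iy_i\in A$. Sparsify the vectors $s_i\otimes(1,z_i)$, for which $D=(n+1)\binom{n+k}{k}$, and let $Z:=\{\pm z_i:c_i>0\}$.

Let $\sigma_A(u)=1$, and let $x\in A$ satisfy $\langle u,x\rangle\ge0$. The sums $\sum_is_i(x)^2$ and $\sum_is_i(x)^2(1\pm\langle u,z_i\rangle)^2$ are preserved within factors $1\pm\delta$. Subtracting the last two and using (7), we get
$$(1+\delta)M(x)\,\sigma_Z(u)\ge\sum_ic_is_i(x)^2\langle u,z_i\rangle\ge W(x)\langle u,x\rangle-\delta M(x)\ge\Big(\frac{\langle u,x\rangle}\tau-\delta\Big)M(x).$$
The points with $M(x)>0$ are dense in $A$, so $\sigma_Z(u)\ge1/\rho$. This proves the inclusion.

By Stirling's formula and the concavity of the logarithm,
$$\frac1n\log D\ \to\ 1+\int_\alpha^{1+\alpha}\log s\,ds\ \le\ \log\frac{e(1+2\alpha)}2 .$$
Letting $1+2\alpha$ decrease to $(1-\rho^{-2})^{-1/2}$ completes the proof. □

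**Remark** For the ball, covering the sphere by caps requires $|Z|\ge(1-\rho^{-2})^{-(n-1)/2}$. Thus the base of the exponential in Corollary 3 is optimal within a factor $e/2$. For $\rho=1+\varepsilon$, the base in [15] carries an additional factor of order $\log(1/\varepsilon)$. The bound $e^{O(n)}\varepsilon^{-(n-1)/2}$ of [21] has no such factor and needs no symmetry, but its constant is not specified.

## 5 Application to Two-Stage Robust Optimization

Let $f:\mathbb R^l\times\mathbb R^n\times\mathbb R^p\to\mathbb R\cup\{+\infty\}$, with $f(a,\cdot,\cdot)$ convex for each $a$. The decision $a$ is taken before the uncertain parameter $x\in A$ is observed, and the decision $y$ is taken afterwards. Constraints are encoded by the value $+\infty$. Put
$$V(A):=\inf_a\ \sup_{x\in A}\ \inf_yf(a,x,y),\qquad V_d(A):=\inf_{a,\;y(\cdot)}\ \sup_{x\in A}f(a,x,y(x)),$$
where $y(\cdot)$ runs over the rational maps of degree $d$ on $A$.

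**Theorem 4** *Let $A\subset\mathbb R^n$ be a symmetric convex body.*

*(i) For every $\rho>\tau(n+1,k)$, we have $V(A)\le V_{2k}(A)\le V(\rho A)$.*

*(ii) If, in addition, $f$ is positively homogeneous in $(a,x,y)$ and $0\le V(A)<\infty$, then*
$$V_{2k}(A)\le\tau(n+1,k)\,V(A).$$

*(iii) The factor in (ii) cannot be replaced by a number smaller than $\tau(n,k)$, even for linear programs with $A=\mathbb B$.*

*Proof* (i) The first inequality is clear. If $t>V(\rho A)$, there is $a$ such that the convex map $F(x):=\{y:f(a,x,y)\le t\}$ has nonempty values on $\rho A$. Theorem 1 gives $V_{2k}(A)\le t$.

(ii) Homogeneity gives $V(\rho A)=\rho V(A)$. Let $\rho$ decrease to $\tau(n+1,k)$ in (i).

(iii) Given $0<\theta<1$, choose finitely many unit vectors $z_i$ whose convex hull contains $\theta\mathbb B$. Let $f(a,x,y):=\sum_iy_i$ if $y\ge0$ and $\sum_iy_iz_i=x$, and let $f:=+\infty$ otherwise. Then $1\le V(\mathbb B)\le1/\theta$.

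Suppose that a rule $N/W$ of degree $2k$ has finite worst-case cost $t$. Place the weight $N_i/t$ at $tz_i$ and the weight $W-\sum_iN_i/t$ at $0$. This is a barycentric system for $\mathbb B$, so $t\ge\tau(n,k)$ by Proposition 3. Letting $\theta\to1$ proves the claim. □

**Example 2** Consider the two-stage linear problem of [6]. Its cost is $\langle c,a\rangle+\langle b,y\rangle$ with $b,c\ge0$, its constraints are $Pa+Qy\ge x$ and $a,y\ge0$, and $x$ ranges over a convex body $U\subset\mathbb R^n_+$. Assume that $V(U)<\infty$. The set
$$A:=\{x:\ |x|\le u\text{ coordinatewise for some }u\in U\}$$
is a symmetric convex body containing $U$, and $V(A)=V(U)$ by monotonicity. Theorem 4 and Lemma 1 give
$$V_{2k}(U)\le\Big(1+\frac{2n^2}{k(k+n)}\Big)^{1/2}V(U).$$
Affine rules can lose a factor of order $n^{1/2-\delta}$ on this class, for every $\delta>0$ [6]. Rational rules of degree $2k$ lose at most $O(\sqrt{n/k})$ for $k\le n$, and at most $1+n^2/k^2$ for every $k$. These bounds concern the quality of the best rule, and do not assert that it can be computed in polynomial time.

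## 6 Conclusions

We have studied the degree of rational certificates for containment in a set described by a convex set-valued map. For symmetric bodies in $\mathbb R^n$ and each even degree, the worst-case dilation factor lies between those of the Euclidean balls of dimensions $n$ and $n+1$. This determines its order for all $n,d\ge2$ and its asymptotic constant. For general bodies satisfying (H), a margin $\varepsilon(A-A)$ gives a Farkas-type certificate of degree $O(n/\sqrt\varepsilon)$ for $\varepsilon\le1$, and this order is optimal.

Two questions remain open. The first is whether $R(n,2k)=\tau(n,k)$ for all $k$, as Example 1 shows for $k=1$. The second is whether polynomial selections achieve the same order.
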